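\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\Co}{\mathbb{C}}
\newcommand{\Av}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\Large\bfseries On sharp recovery guarantees for angular synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In angular synchronization, $d$ angles are estimated from noisy differences along the edges of a weighted graph. Let $\beta$ be the weighted Frobenius norm of the noise divided by the square root of the spectral gap. Filbir, Krahmer and Melnyk bounded the error of the eigenvector relaxation by $2c_z\beta$, where $c_z\in[2,\sqrt{2+2d}]$ depends on the eigenvector. We remove $c_z$ and find the optimal constants. The error is always at most $2\beta$. It is at most $(1+o(1))\beta$ when $\beta=o(\sqrt d)$, and at most $(1+o(1))\beta/\sqrt2$ when $\beta=o(1)$. The first constant is optimal for the method, and the other two are optimal among all estimators of the phases. The main tool is a sharp inequality: whatever the measurements are, the two smallest eigenvalues of the data dependent Laplacian add up to at least half the spectral gap of the graph. The same approach gives guarantees for the semidefinite relaxation, for weighted errors, and for orthogonal and unitary synchronization.
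\end{abstract}

\section{Introduction}

This paper concerns the estimation of angles $\varphi_1,\dots,\varphi_d$ from perturbed values of some of the differences $\varphi_\ell-\varphi_j$ modulo $2\pi$. The task is known as \emph{angular synchronization}. It occurs in phase retrieval and ptychography \cite{ABFM,IPSV,Pre}, in robotics \cite{DRL} and in power systems \cite{GMZ}.

We encode the angles by $x_\ell=e^{i\varphi_\ell}$, so that $x$ lies in the torus $\Tor^d=\{v\in\Co^d:|v_1|=\dots=|v_d|=1\}$. Differences do not determine a common rotation of all angles, so errors are measured by
\[
\dist(x',x)=\min_{\theta\in[0,2\pi)}\|x'-e^{i\theta}x\|_2 .
\]
On $\Tor^d$ this distance never exceeds $\sqrt{2d}$. The natural least squares problem (LSP) is NP-hard in general. In practice one uses the eigenvector relaxation (ER) or the semidefinite relaxation (SDP) of Singer \cite{Sin}.

One line of research on these methods assumes independent Gaussian noise on a complete or random graph. In that model, tightness of the SDP is well understood \cite{BBS,ZB}, and both relaxations attain the exact asymptotic minimax risk \cite{GZ,Zha}.

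A second line allows arbitrary graphs and adversarial noise. It includes the bounds of Iwen, Preskitt, Saab and Viswanathan \cite{IPSV}, which rest on the Cheeger inequality of \cite{BSS}, and those of Preskitt \cite{Pre}. Filbir, Krahmer and Melnyk \cite{FKM} proved a guarantee for ER on weighted graphs in which the spectral gap enters only through its square root. Their bound exceeds their bound for the LSP by a factor that grows with the largest entry of the eigenvector. This factor is at least $2$, and we show that it can be arbitrarily large at small relative noise. The later adversarial bounds known to us \cite{DRL,MB} use the spectral norm of the noise and divide by the gap itself.

We prove that the factor is unnecessary: ER satisfies the same worst-case bound as the LSP, with the same optimal constant. When the relative noise is small, we gain a further factor of two, and no estimator does better.

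\section{Problem setup and previous results}

Let $G=(V,E,W)$ be a connected undirected graph on $V=[d]$, $d\ge2$, without loops. Each edge appears in $E$ with both orientations. The weights $w_{\ell,j}=w_{j,\ell}$ are positive on $E$ and zero elsewhere. We write $A_G$ for the adjacency matrix, $D$ for the diagonal matrix of the degrees $\deg(\ell)=\sum_jw_{\ell,j}$, and $L_G=D-W$. Eigenvalues are listed in increasing order. The spectral gaps are $\tau_G=\lambda_2(L_G)$ and $\tau_N=\lambda_2(D^{-1/2}L_GD^{-1/2})$.

The exact data are $X=A_G\circ xx^*$, where $\circ$ is the entrywise product. The observation $\hat X$ is any Hermitian matrix that is unimodular on $E$ and zero elsewhere. Its Laplacian $\hat L=D-W\circ\hat X$ satisfies
\[
v^*\hat Lv=\frac12\sum_{(\ell,j)\in E}w_{\ell,j}|v_\ell-\hat X_{\ell,j}v_j|^2 .
\]
The three optimization problems are
\[
\text{LSP: }\min_{v\in\Tor^d}v^*\hat Lv,\qquad
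\text{ER: }\min_{\|v\|_2^2=d}v^*\hat Lv,\qquad
\text{SDP: }\min_{Z\succeq0,\ Z_{\ell,\ell}=1}\tr(\hat LZ).
\]
A vector is rounded entrywise by $\sgn(a)=a/|a|$, where $\sgn(0)$ may be any unimodular number. For the SDP one rounds a leading eigenvector of the minimizer. With $R_{\ell,j}=\sqrt{w_{\ell,j}}$, we define the absolute and relative noise levels
\begin{equation}\label{eq:beta}
\beta=\frac{\|R\circ(\hat X-X)\|_F}{\sqrt{\tau_G}},\qquad \rho=\frac{\beta}{\sqrt{2d}} .
\end{equation}
Note that $x^*\hat Lx=\tau_G\beta^2/2=d\,\tau_G\rho^2$.

The first two of the earlier results are for unweighted graphs. We quote them in the form given in \cite{FKM}.

\begin{theorem}[\cite{IPSV,Pre}]\label{thm:iwen}
Let $G$ be unweighted and let $\tilde z$ be an eigenvector for the smallest eigenvalue of $D^{-1/2}\hat LD^{-1/2}$. Then
\[
\dist(\sgn(\tilde z),x)\le\frac{19\,\|\hat X-X\|_F}{\tau_N\sqrt{\min_\ell\deg(\ell)}} .
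\]
\end{theorem}

\begin{theorem}[\cite{Pre}]\label{thm:pre}
Let $G$ be unweighted and let $\tilde x$ solve the LSP. Then $\dist(\tilde x,x)\le2\beta$. If $\|\hat X-X\|_F<\tau_G/(1+\sqrt d)$, then $\tilde x\tilde x^*$ solves the SDP.
\end{theorem}

The theorem that we improve is the following.

\begin{theorem}[{\cite[Theorem 3.1]{FKM}}]\label{thm:fkm}
Let $\tilde x$ solve the LSP and let $z$ solve ER. Then
\[
\dist(\tilde x,x)\le2\beta,\qquad \dist(\sgn(z),x)\le2c_z\beta,\qquad c_z=\sqrt{2+2\|z\|_\infty^2}.
\]
If $\|W\circ(\hat X-\tilde x\tilde x^*)\|_\op<\tau_G/(1+\sqrt d)$, then $\tilde x\tilde x^*$ solves the SDP.
\end{theorem}

Bounds of order $\sqrt d\,\|W\circ(\hat X-X)\|_\op/\tau_G$ are known for the LSP \cite{Pre}, for the spectral method \cite{DRL} and for the SDP \cite{MB}. Depending on the graph and the noise, they can be larger or smaller than $\beta$. For rotations in three dimensions, Eriksson, Olsson, Kahl and Chin \cite{EOKC} prove tightness when all residual angles are below a threshold of order $\tau_G/\max_\ell\deg(\ell)$. For cycles they reach $\pi/d$ by a separate argument.

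\section{Improved error bounds}

We begin with the main result. It needs no assumption on the eigenvector or on the multiplicity of its eigenvalue.

\begin{theorem}\label{thm:main}
Every solution $z$ of ER satisfies
\begin{align}
\dist(\sgn(z),x)&\le2\beta,\label{eq:two}\\
\dist(\sgn(z),x)&\le(1+3\rho^{2/3})\,\beta,\label{eq:one}\\
\dist(\sgn(z),x)&\le\frac{\sqrt{1+\beta}}{1-\beta}\,\frac{\beta}{\sqrt2}\qquad\text{if }\beta<1.\label{eq:half}
\end{align}
Moreover,
\begin{equation}\label{eq:res}
\dist(\sgn(z),x)\le4\sqrt2\,\frac{\|(W\circ(\hat X-X))\,x\|_2}{\tau_G}.
\end{equation}
\end{theorem}

Since $2\le c_z\le\sqrt{2+2d}$, the bound \eqref{eq:two} is smaller than that of Theorem~\ref{thm:fkm} on every noisy instance. For small $\rho$, the bound \eqref{eq:one} is about half of the guarantee given there for the unrelaxed problem. The estimate \eqref{eq:res} implies a spectral norm bound of the type recalled above, but it involves only the action of the noise on $x$. None of the leading constants can be lowered.

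\begin{theorem}\label{thm:opt}
\begin{enumerate}
\item[(i)] The constants $2$ in \eqref{eq:two} and $4\sqrt2$ in \eqref{eq:res} are optimal, already for unweighted cycles. The LSP and the SDP also admit no bound $c\beta$ with $c<2$.
\item[(ii)] For all integers $2\le k\le d/3$ there are an unweighted graph and data $\hat X$ with the following property. For every $\hat x\in\Tor^d$ there is a ground truth $x$ with $\rho^2=2k/d$ and $\dist(\hat x,x)\ge\beta$.
\item[(iii)] Let $G$ be any connected weighted graph, $\hat X=A_G$ and $\varepsilon>0$. For every $\hat x\in\Tor^d$ there is a ground truth $x$ with $0<\beta<\varepsilon$ and $\dist(\hat x,x)\ge(1-\varepsilon)\beta/\sqrt2$.
\end{enumerate}
\end{theorem}

Thus ER is asymptotically minimax, including the constant, among estimators with values in $\Tor^d$. This holds over the class of all graphs as $\rho\to0$, and on each individual graph as $\beta\to0$.

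Next we turn to the SDP. We call $\tilde x\in\Tor^d$ a critical point of the LSP if $\hat L\tilde x=\diag(s)\tilde x$ for a real vector $s$. Every local minimizer is one.

\begin{theorem}\label{thm:sdp}
Let $u$ be a leading eigenvector of any solution of the SDP. Then
\begin{equation}\label{eq:sdp}
\dist(\sgn(u),x)\le\frac{3}{\sqrt2}\,\beta .
\end{equation}
If a critical point $\tilde x$ of the LSP satisfies
\begin{equation}\label{eq:tight}
\max_\ell\sum_jw_{\ell,j}|\hat X_{\ell,j}-\tilde x_\ell\tilde x_j^*|^2<\frac{\tau_G}{2},
\end{equation}
then $\tilde x\tilde x^*$ is the unique solution of the SDP. The constant $1/2$ is optimal. If $\beta<1$, then \eqref{eq:tight} holds for every solution of the LSP.
\end{theorem}

The bound \eqref{eq:sdp} does not require tightness. In an unweighted graph $\tau_G\le d$, so the condition $\beta<1$ is weaker than the one in Theorem~\ref{thm:pre}. The left side of \eqref{eq:tight} is at most $2\sqrt d\,\|W\circ(\hat X-\tilde x\tilde x^*)\|_\op$. Hence \eqref{eq:tight} loses at most a factor $4$ against the condition of Theorem~\ref{thm:fkm}, while on cycles it gains a factor of order $d^{3/2}$ (Section~\ref{sec:ex}).

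Behind these results is an eigenvalue inequality that holds for all data. We state it for matrix valued measurements. Let the $\hat X_{\ell,j}=\hat X_{j,\ell}^*$, $(\ell,j)\in E$, be unitary $r\times r$ matrices. Let $\hat L$ have diagonal blocks $\deg(\ell)I_r$ and off-diagonal blocks $-w_{\ell,j}\hat X_{\ell,j}$.

\begin{theorem}\label{thm:eig}
For $1\le k\le rd$,
\[
\lambda_1(\hat L)+\dots+\lambda_k(\hat L)\ge\frac{k-r}{2}\,\tau_G .
\]
The constant is optimal for every $k>r$. In particular, for $r=1$ one has $\lambda_1(\hat L)+\lambda_2(\hat L)\ge\tau_G/2$ and $\lambda_2(\hat L)\ge\tau_G/4$.
\end{theorem}

Weyl's inequality bounds $\lambda_2(\hat L)$ from below only when the noise is small. On manifolds, the lower bound of \cite{ELMP} for the second magnetic eigenvalue assumes positive curvature and a small field. We have not found Theorem~\ref{thm:eig} in the literature.

The authors of \cite{FKM} propose weighted errors as a topic for future work. For a positive diagonal matrix $M=\diag(m_\ell)$, put $\dist_M(x',x)=\dist(M^{1/2}x',M^{1/2}x)$ and $\tau_M=\lambda_2(M^{-1/2}L_GM^{-1/2})$.

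\begin{theorem}\label{thm:M}
Let $z\ne0$ minimize $z^*\hat Lz/z^*Mz$. Then \eqref{eq:two} and \eqref{eq:one} hold with $\dist_M$ in place of $\dist$, provided that $\tau_G$ and $d$ are replaced by $\tau_M$ and $\tr M$ in \eqref{eq:beta}.
\end{theorem}

Two choices of $M$ are of particular interest. The first replaces $19/\tau_N$ in Theorem~\ref{thm:iwen} by $2/\sqrt{\tau_N}$.

\begin{corollary}\label{cor:norm}
In the setting of Theorem~\ref{thm:iwen},
\[
\dist(\sgn(\tilde z),x)\le\frac{2\,\|\hat X-X\|_F}{\sqrt{\tau_N\min_\ell\deg(\ell)}} .
\]
\end{corollary}

The second comes from ptychography, where the entries of the signal have known but unequal moduli.

\begin{corollary}\label{cor:pty}
Let $y\in\Co^d$ have no zero entry, and set $x=\sgn(y)$ and $Y=A_G\circ yy^*$. Let $\hat Y$ be Hermitian with support $E$. On $E$, set $\hat X=\sgn(\hat Y)$ and $w_{\ell,j}=|\hat Y_{\ell,j}|^2$. If $M=\diag(|y_\ell|^2)$ and $z$ is as in Theorem~\ref{thm:M}, then
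\[
\dist(M^{1/2}\sgn(z),y)\le4\,\frac{\|\hat Y-Y\|_F}{\sqrt{\tau_M}} .
\]
\end{corollary}

Finally, the spectral method of \cite{BSS} for matrix valued data obeys a bound that does not depend on the size of the matrices.

\begin{theorem}\label{thm:group}
In the setting of Theorem~\ref{thm:eig}, let $x_1,\dots,x_d$ be unitary and let $\beta^2=\tau_G^{-1}\sum_{(\ell,j)\in E}w_{\ell,j}\|\hat X_{\ell,j}-x_\ell x_j^*\|_F^2$. Let the columns of $z\in\Co^{rd\times r}$ be orthogonal eigenvectors of squared norm $d$ for the $r$ smallest eigenvalues of $\hat L$. Let $\hat x_\ell$ be a unitary polar factor of the block $z_\ell$. Then
\[
\min_{U\text{ unitary}}\Big(\sum_\ell\|\hat x_\ell-x_\ell U\|_F^2\Big)^{1/2}\le(2+\sqrt2)\,\beta .
\]
The same holds over the reals, with orthogonal matrices.
\end{theorem}

\section{Proofs}

This section contains the inequalities. All claims of optimality are proved in Section~\ref{sec:ex}.

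We work with a general $M$, and take $M=I$ for the statements in which it does not appear. For a function $f$ on $V$ with scalar or matrix values, set
\[
\Av f=\frac1{\tr M}\sum_\ell m_\ell f_\ell,\qquad \Var f=\Av\|f\|_F^2-\|\Av f\|_F^2 .
\]
For $v$ with values in $\Co^{r\times k}$, set
\[
\Q(v)=\frac1{2\tau_M\tr M}\sum_{(\ell,j)\in E}w_{\ell,j}\|v_\ell-\hat X_{\ell,j}v_j\|_F^2 .
\]
Let $\Q_0$ be the same form with every $\hat X_{\ell,j}$ replaced by the identity. Applied to each entry of $f$, the definition of $\tau_M$ gives the Poincar\'e inequality
\begin{equation}\label{eq:poin}
\Var f\le\Q_0(f).
\end{equation}
Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $\Q$ with respect to the inner product $\langle u,v\rangle=\Av\,u^*v$, and let $u^{(1)},u^{(2)},\dots$ be orthonormal eigenvectors. For $M=I$ we have $\mu_i=\lambda_i(\hat L)/\tau_G$. The ground truth satisfies $\Q(x)=\rho^2$.

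For a matrix $A$ we write $|A|=(A^*A)^{1/2}$. The scalar part of the next lemma is the discrete Kato inequality, used in the same way in \cite[Lemma 3.3]{BSS}. The matrix part rests on an inequality of Araki and Yamagami \cite{AY}, whose short standard proof we include (see also \cite{Kit}).

\begin{lemma}\label{lem:mod}
If $v$ has values in $\Co^{r\times k}$, then $\Var|v|\le2\Q(v)$. If $r=k=1$, then $\Var|v|\le\Q(v)$.
\end{lemma}

\begin{proof}
Let $H,K$ be Hermitian, with orthonormal eigenvectors $a_i$, $b_j$ and eigenvalues $s_i$, $t_j$. For any real function $f$,
\[
\|f(H)-f(K)\|_F^2=\sum_{i,j}(f(s_i)-f(t_j))^2|a_i^*b_j|^2 .
\]
Hence $\||H|-|K|\|_F\le\|H-K\|_F$. Apply this to
$H=\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$ and
$K=\left(\begin{smallmatrix}0&B\\B^*&0\end{smallmatrix}\right)$.
As $|H|=\diag(|A^*|,|A|)$, and likewise for $K$, we get $\||A|-|B|\|_F^2\le2\|A-B\|_F^2$. For scalars the factor $2$ is not needed. Now take $A=v_\ell$ and $B=\hat X_{\ell,j}v_j$, so that $|B|=|v_j|$. Summing over the edges and using \eqref{eq:poin} finishes the proof.
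\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eig}]
We build a test function for \eqref{eq:poin} from the low eigenvectors. Bourguignon, Li and Yau \cite{BLY} use maps into Hermitian matrices in a similar spirit to bound the spectral gap of an algebraic manifold.

Let $v_\ell\in\Co^{r\times k}$ have columns $u^{(1)}_\ell,\dots,u^{(k)}_\ell$. Then $\Av|v|^2=I_k$ and $\Q(v)=\mu_1+\dots+\mu_k$. Put $S=\Av|v|$, and let $\Pi_\ell$ be the orthogonal projection onto the range of $|v_\ell|$. Its rank is at most $r$, and $\Pi_\ell|v_\ell|=|v_\ell|$. Therefore
\[
0\le\Av\big\||v|S-\Pi\big\|_F^2=\tr S^2-2\tr S^2+\Av\tr\Pi\le r-\|S\|_F^2 .
\]
So $\Var|v|=k-\|S\|_F^2\ge k-r$, and Lemma~\ref{lem:mod} yields
\begin{equation}\label{eq:sum}
\mu_1+\dots+\mu_k\ge\frac{k-r}2 .\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:M}]
Conjugating $\hat L$ by $\diag(x)$, we may assume that $x=\one$. We scale and rotate $z$ so that $z=u^{(1)}$ and $\langle z,x\rangle\ge0$. Write $\hat x=\sgn(z)$, and define $\phi,\gamma\in[0,\pi/2]$ by
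\[
\cos\phi=\langle z,x\rangle,\qquad\cos\gamma=\langle z,\hat x\rangle=\Av|z| .
\]
Then $\gamma\le\phi$. Splitting the unit vectors $x$ and $\hat x$ into components parallel and orthogonal to $z$ gives
\begin{equation}\label{eq:angle}
\RE\langle x,\hat x\rangle\ge\cos\phi\cos\gamma-\sin\phi\sin\gamma=\cos(\phi+\gamma).
\end{equation}
We will also use the three inequalities
\begin{equation}\label{eq:three}
\rho^2\ge\mu_1\cos^2\phi+\mu_2\sin^2\phi,\qquad \mu_1+\mu_2\ge\tfrac12,\qquad\mu_1\ge\sin^2\gamma .
\end{equation}
The first comes from expanding $x$ in eigenvectors, and the second is \eqref{eq:sum}. The third is Lemma~\ref{lem:mod}, because $\Var|z|=\sin^2\gamma$. Recall that $\beta^2=2\rho^2\tr M$.

\medskip\noindent\emph{Inequality \eqref{eq:two}.}
If $\rho\ge1/2$, then $\dist_M(\hat x,x)^2\le2\tr M\le4\beta^2$. Let $\rho<1/2$. If $\phi\ge\pi/4$, then \eqref{eq:three} would give $\rho^2\ge(\mu_1+\mu_2)/2\ge1/4$. So $\phi<\pi/4$, and
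\begin{equation}\label{eq:phi}
\rho^2\ge(\mu_1+\mu_2)\sin^2\phi+\mu_1\cos2\phi\ge\tfrac12\sin^2\phi+\sin^2\gamma\cos2\phi .
\end{equation}
It follows that
\[
1-4\rho^2\le(1-4\sin^2\gamma)\cos2\phi\le\cos2\gamma\cos2\phi=\cos^2(\phi+\gamma)-\sin^2(\phi-\gamma).
\]
Since $\phi+\gamma\le2\phi<\pi/2$, we get $\cos(\phi+\gamma)\ge\sqrt{1-4\rho^2}$. By \eqref{eq:angle},
\[
\Av|\hat x-x|^2\le2-2\sqrt{1-4\rho^2}=\frac{8\rho^2}{1+\sqrt{1-4\rho^2}}\le8\rho^2 .
\]
Multiplying by $\tr M$ proves \eqref{eq:two}.

\medskip\noindent\emph{A truncation estimate.}
Let $\rho<1/2$. Put $h=z\cos\phi$, $q=\one-h$ and $\sigma=\sin^2\phi$. Then $h$ is the projection of $\one$ onto the eigenvector $z$. Together with \eqref{eq:phi}, this gives
\begin{equation}\label{eq:hq}
\Q(h)+\Q(q)=\rho^2,\qquad\Av q=\Av|q|^2=\sigma\le2\rho^2 .
\end{equation}
For $T>0$ and $a\in\Co$, let $P(a)=\min\{|a|,T\}\sgn(a)$ and $\Gamma(a)=(|a|-T)_+$. Then
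\[
|P(a)-P(a')|^2+(\Gamma(a)-\Gamma(a'))^2\le|a-a'|^2 .
\]
To see this, apply the identity $|a-a'|^2=(|a|-|a'|)^2+|a||a'||\sgn(a)-\sgn(a')|^2$ to both pairs $a,a'$ and $P(a),P(a')$. Then use that $|P(a)|$ and $\Gamma(a)$ are nondecreasing functions of $|a|$ with sum $|a|$.

Set $p=P(q)$ and $g=\Gamma(q)$. Taking $a=q_\ell$ and $a'=\hat X_{\ell,j}q_j$, we obtain $\Q(p)+\Q_0(g)\le\Q(q)$. Moreover,
\[
|p_\ell-p_j|\le|p_\ell-\hat X_{\ell,j}p_j|+T|1-\hat X_{\ell,j}| .
\]
Hence $\Q_0(p)\le(\Q(p)^{1/2}+T\rho)^2\le\Q(p)+(2T+T^2)\rho^2$. Combining these facts with \eqref{eq:poin}, \eqref{eq:hq} and Lemma~\ref{lem:mod}, we find
\begin{equation}\label{eq:trunc}
\Var|h|+\Var p+\Var g\le(1+T)^2\rho^2 .
\end{equation}

\medskip\noindent\emph{Inequality \eqref{eq:one}.}
By \eqref{eq:two} we may assume that $T:=\rho^{2/3}$ lies in $(0,1/3]$, and then $\rho<1/2$. At a given vertex write $e=|1-\hat x|$, $t=1-|h|$ and $b=|q|$. Since $h=|h|\hat x$,
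\begin{equation}\label{eq:cos}
b^2=t^2+(1-t)e^2,\qquad e\le\min\{2,\ b+|t|\}.
\end{equation}
We claim that
\begin{equation}\label{eq:point}
(1-T)e^2\le2\big(t^2+|p|^2+g^2\big).
\end{equation}
For $b\le T$ this follows from $e^2\le2(t^2+b^2)$. For $b>T$, put $c=b-2T$, so that $2(|p|^2+g^2)=b^2+c^2$. By \eqref{eq:cos}, the right side of \eqref{eq:point} minus the left side equals
\[
3t^2+c^2-(t-T)e^2 .
\]
This is nonnegative if $t\le T$. If $t>T$, then $e^2\le2(b+t)=2(c+t+2T)$, so
\[
(t-T)e^2\le c^2+(t-T)^2+2(t-T)(t+2T)=c^2+3t^2-3T^2 .
\]
The claim follows.

To pass from variances to second moments, we bound the means. From $1-\sigma=\Av h\le\Av|h|\le1$ we get $0\le\Av t\le\sigma$. From $g\le b^2/(4T)$ we get $\Av g\le\sigma/(4T)$. As $|q-p|=g$, also $|\Av p|\le\sigma+\sigma/(4T)$. With $\sigma\le2\rho^2$, this gives
\[
(\Av t)^2+|\Av p|^2+(\Av g)^2\le\rho^4\Big(8+\frac2T+\frac1{2T^2}\Big).
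\]
Now average \eqref{eq:point} and use \eqref{eq:trunc} and $\rho^2=T^3$:
\[
(1-T)\,\Av e^2\le2\rho^2\big(1+\tfrac52T+3T^2+8T^3\big)\le2\rho^2(1-T)(1+3T)^2 .
\]
The last step is equivalent to $17T^3\le\frac52T$, which holds for $T\le1/3$. This proves \eqref{eq:one}.

\medskip\noindent\emph{Inequality \eqref{eq:half}.}
Here $M=I$, and we may assume $0<\beta<1$, so that $\rho<1/2$. By \eqref{eq:hq}, $\|q\|_\infty^2\le d\sigma\le\beta^2$. For $T=\beta$ we therefore have $p=q$, and \eqref{eq:trunc} gives $\sigma(1-\sigma)\le(1+\beta)^2\rho^2$. Also $|h|\ge1-\beta$, so \eqref{eq:cos} gives $e^2\le b^2/(1-\beta)$. Since $\sigma\le\beta^2$,
\[
\|\hat x-x\|_2^2\le\frac{d\sigma}{1-\beta}\le\frac{(1+\beta)^2d\rho^2}{(1-\beta)(1-\beta^2)}=\frac{1+\beta}{(1-\beta)^2}\,\frac{\beta^2}2 .
\]

\medskip\noindent\emph{Inequality \eqref{eq:res}.}
Again $M=I$. Let $\omega=\min\{\sin^2\phi,1/2\}$. From \eqref{eq:angle}, $\gamma\le\phi$ and the trivial bound, $\dist(\hat x,x)^2\le4d\omega$. On the other hand,
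\[
\frac{\|\hat Lx\|_2^2}{d\,\tau_G^2}\ge\mu_1^2\cos^2\phi+\mu_2^2\sin^2\phi\ge(\mu_1^2+\mu_2^2)\,\omega\ge\frac\omega8 .
\]
It remains to note that $\hat Lx=-(W\circ(\hat X-X))x$.
\end{proof}

The convention $\sgn(0)=0$ of \cite{FKM} is covered as well. In each case we used either the trivial bound or a global phase that does not depend on the value of $\sgn(0)$, so convexity of the norm applies.

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Write the solution as $Z=BB^*$, where the rows $B_\ell$ are unit vectors. Since $xx^*$ is feasible, $\Q(B)\le\rho^2$. The rows $v_\ell=(\sqrt{1/3}\,x_\ell,\sqrt{2/3}\,B_\ell)$ are unit vectors, so $|v_\ell|=v_\ell^*v_\ell$, and $\Q(v)\le\rho^2$. Let $\Sigma=Z/d$ and $a=x^*\Sigma x/d$. As $\|v^*v\|_F=\|vv^*\|_F$ and $vv^*=\frac13xx^*+\frac23Z$, Lemma~\ref{lem:mod} gives
\[
2\rho^2\ge\Var|v|=1-\tfrac19\big(1+4a+4\tr\Sigma^2\big).
\]
Equivalently, $a+\tr\Sigma^2-1\ge1-\frac92\rho^2$. We will show that
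\begin{equation}\label{eq:round}
|\langle x,\sgn(u)\rangle|\ge a+\tr\Sigma^2-1 .
\end{equation}
Then $\dist(\sgn(u),x)^2\le9d\rho^2=\frac92\beta^2$, which is \eqref{eq:sdp}.

The matrix $\Sigma$ has trace one. Let $\nu$ be its largest eigenvalue. If $\nu\le1/2$, the right side of \eqref{eq:round} is at most $2\nu-1\le0$. Otherwise write $\nu=\cos^2\gamma$ with $0\le\gamma<\pi/4$. Normalize $u$ so that $\Av|u|^2=1$ and $\langle u,x\rangle=\cos\phi$ with $\phi\in[0,\pi/2]$. From $Z\succeq\nu uu^*$ we get $|u_\ell|\le\nu^{-1/2}$, and hence $\Av|u|\ge\cos\gamma$. As in \eqref{eq:angle}, it follows that $\RE\langle x,\sgn(u)\rangle\ge\cos(\phi+\gamma)$. Furthermore,
\[
a\le\nu\cos^2\phi+(1-\nu)\sin^2\phi,\qquad\tr\Sigma^2\le\nu^2+(1-\nu)^2 .
\]
Adding these inequalities yields
\[
a+\tr\Sigma^2-1\le\tfrac12\cos2\gamma\,(\cos2\phi+\cos2\gamma)=\cos2\gamma\,\cos(\phi-\gamma)\cos(\phi+\gamma).
\]
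The first two factors lie in $[0,1]$, so \eqref{eq:round} holds.

For tightness we use the usual dual certificate \cite{BBS,Pre}. At a critical point,
\[
s_\ell=\RE\big(\tilde x_\ell^*(\hat L\tilde x)_\ell\big)=\frac12\sum_jw_{\ell,j}|\hat X_{\ell,j}-\tilde x_\ell\tilde x_j^*|^2 .
\]
By \eqref{eq:tight} and Theorem~\ref{thm:eig}, $\max_\ell s_\ell<\tau_G/4\le\lambda_2(\hat L)$. So $H=\hat L-\diag(s)$ satisfies $\lambda_2(H)>0$ and $H\tilde x=0$. Hence $H\succeq0$, and its kernel is spanned by $\tilde x$. For feasible $Z$ we have $\tr(\hat LZ)=\tr(HZ)+\sum_\ell s_\ell$, which is minimal exactly when $Z=\tilde x\tilde x^*$.

Finally, each sum in \eqref{eq:tight} contains every undirected edge at most once, so it is at most $\tilde x^*\hat L\tilde x$. For a solution of the LSP, this is at most $x^*\hat Lx=\tau_G\beta^2/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:norm}]
Apply Theorem~\ref{thm:M} with $M=D$ and $z=D^{-1/2}\tilde z$. Then $\sgn(z)=\sgn(\tilde z)$, $\tau_M=\tau_N$ and $\dist_M\ge\sqrt{\min_\ell\deg(\ell)}\,\dist$.
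\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pty}]
As in \cite{FKM}, on every edge we have
\[
|\hat Y_{\ell,j}|\,|\hat X_{\ell,j}-X_{\ell,j}|\le|\hat Y_{\ell,j}-Y_{\ell,j}|+\big||Y_{\ell,j}|-|\hat Y_{\ell,j}|\big|\le2|\hat Y_{\ell,j}-Y_{\ell,j}| .
\]
Now use Theorem~\ref{thm:M} and $y=M^{1/2}x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
Take $u^{(1)},\dots,u^{(r)}$ to be the columns of $z$, and let $p_i=\|\Av\,x^*u^{(i)}\|_2^2$. Then $p_i\in[0,1]$, $\sum_ip_i=r$ and $\rho^2=\sum_i\mu_ip_i$. In particular $\Q(z)=\sum_{i\le r}\mu_i\le\rho^2$.

Put $\sigma=\sum_{i>r}p_i$. Set $p_i'=1$ for $i\le r$ and $p_i'=p_i$ for $i>r$, so that $\sum_i\mu_ip_i'\le2\rho^2$. By \eqref{eq:sum}, $\sum_i(1-2\mu_i)_+\le r$. Therefore
\[
r+\sigma-4\rho^2\le\sum_ip_i'(1-2\mu_i)\le r,
\]
that is, $\sigma\le4\rho^2$. The singular values $c_i$ of $\Av\,x^*z$ lie in $[0,1]$ and satisfy $\sum_ic_i^2=r-\sigma$. Hence
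\[
\min_U\Av\|z-xU\|_F^2=2\sum_i(1-c_i)\le2\sigma\le8\rho^2 .
\]
For $S=\Av|z|$ we have $S\succeq0$ and $S^2\preceq\Av|z|^2=I_r$. By Lemma~\ref{lem:mod},
\[
\Av\|\hat x-z\|_F^2=2\tr(I_r-S)\le2\tr(I_r-S^2)=2\Var|z|\le4\rho^2 .
\]
The triangle inequality bounds the error by $(2\sqrt2+2)\sqrt d\,\rho=(2+\sqrt2)\beta$. The argument is the same over the reals.
\end{proof}

\section{Evaluation on extremal examples}\label{sec:ex}

We now test the bounds on explicit instances. This proves Theorem~\ref{thm:opt} and the optimality claims in Theorems~\ref{thm:sdp} and \ref{thm:eig}.

\paragraph{Cycles.}
On the unweighted cycle with $d\ge3$ vertices, let $\hat X_{\ell+1,\ell}=e^{i\alpha}$. The vectors $f^{(k)}=(e^{2\pi ik\ell/d})_\ell$ are eigenvectors of $\hat L$ with eigenvalues $4\sin^2(\pi k/d-\alpha/2)$, and $\tau_G=4\sin^2(\pi/d)$. For $0<\alpha<\pi/d$ the smallest eigenvalue is simple, with eigenvector $\one$. So ER, the LSP and the SDP all return $\one$, up to a global phase.

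Take $x=f^{(1)}$, for which $\dist(\one,x)=\sqrt{2d}$. As $\alpha\uparrow\pi/d$,
\[
\frac{\dist(\one,x)}{\beta}\to2\cos\frac\pi{2d},\qquad
\frac{\tau_G\dist(\one,x)}{\|\hat Lx\|_2}\to4\sqrt2\cos^2\frac\pi{2d}.
\]
Letting $d\to\infty$ proves Theorem~\ref{thm:opt}(i).

The vector $\one$ is a critical point for every $\alpha$. For it, \eqref{eq:tight} reads $2\sin(\alpha/2)<\sin(\pi/d)$, which allows $\alpha$ up to $(1-o(1))\pi/d$. When $\alpha$ slightly exceeds $\pi/d$, the vector $\one$ is no longer a minimizer. So the constant in \eqref{eq:tight} is optimal. The condition in Theorem~\ref{thm:fkm} allows only $\alpha=O(d^{-5/2})$.

\paragraph{Vertices without information.}
Let $n=d-k$, and join every two vertices unless both lie in $[k]$. The Laplacian of the complement has eigenvalues $0$ and $k$, so $\tau_G=d-k=n$. Set $\hat X_{\ell,j}=1$ on the edges with $\ell,j>k$, and $\hat X_{\ell,j}=e^{2\pi ij/n}$ for $\ell\le k<j$.

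The $n$th roots of unity sum to zero. Hence every $x\in\Tor^d$ with $x_j=1$ for $j>k$ has $x^*\hat Lx=2kn$, that is, $\beta^2=4k$ and $\rho^2=2k/d$. Given $\hat x$, let $A=\sum_{j>k}\hat x_j$, and choose $x_1,\dots,x_k$ with $x_\ell^*\hat x_\ell=-\sgn(A)$. Then
\[
|x^*\hat x|=\big||A|-k\big|\le\max\{d-2k,k\}=d-2k .
\]
So $\dist(\hat x,x)^2\ge4k=\beta^2$, which proves Theorem~\ref{thm:opt}(ii).

\paragraph{Fiedler directions.}
Let $f$ be a real unit eigenvector of $L_G$ for $\tau_G$, and let $x^\pm_\ell=e^{\pm itf_\ell}$ with $t>0$ small. For $\hat X=A_G$, both candidates have $0<\beta\le\sqrt2\,t$. Since $\sum_\ell f_\ell=0$,
\[
\dist(x^+,x^-)^2=2d-2\Big|\sum_\ell e^{2itf_\ell}\Big|=4t^2+O(t^3).
\]
By the triangle inequality, every $\hat x$ has distance at least $t-O(t^2)$ from one of them. This proves Theorem~\ref{thm:opt}(iii).

\paragraph{Discrete tori.}
For $r=1$ and $k=2$, the cycle with $\alpha=\pi/d$ shows that Theorem~\ref{thm:eig} is sharp. For $k\ge3$ and $n\ge3$, take the Cayley graph of $\mathbb Z_n^k/\langle\one\rangle$ with generators $\pm e_1,\dots,\pm e_k$. Its characters are indexed by $\xi\in\mathbb Z_n^k$ with coordinate sum zero. A nonzero $\xi$ has at least two nonzero coordinates, so $\tau_G=8\sin^2(\pi/n)$.

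Let $a=\one/k-e_1$ and $\hat X_{g+e_j,g}=e^{2\pi ia_j/n}$. The eigenvalues of $\hat L$ are $\sum_j4\sin^2(\pi(\xi_j-a_j)/n)$. Each of the $k$ choices $\xi=e_j-e_1$ gives an eigenvalue of at most $4\pi^2(1-1/k)/n^2$. Their sum is at most $(1+o(1))(k-1)\tau_G/2$ as $n\to\infty$. For general $r$, take the direct sum of each measurement with $I_{r-1}$. This adds $r-1$ zero eigenvalues.

\paragraph{A large factor $c_z$ at small noise.}
Take layers $V_0,\dots,V_n$ with $|V_i|=4^i$. Join all of $V_i$ to all of $V_{i+1}$, with weight $4^{-i}$ and measurement $1$. Add a perfect matching inside $V_n$ with weight $\eta\in(0,1/20]$ and measurement $-1$, and let $x=\one$.

On vectors with zero sum in every layer, the quadratic forms of $L_G$ and $\hat L$ are at least $\|\cdot\|_2^2$. On vectors that are constant on layers, the nonzero eigenvalues of $L_G$ are $5-4\cos(\pi j/(n+1))$, $1\le j\le n$. Thus $\tau_G\ge1$. Since $x^*\hat Lx=2\eta|V_n|$, we have $\rho^2\le2\eta$ and $\lambda:=\lambda_1(\hat L)\le2\eta$. So $z$ is constant on layers, and by the Perron--Frobenius theorem its values $z_0,\dots,z_n$ can be taken positive.

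Lemma~\ref{lem:mod} gives $\Var z\le1/10$. As $|V_n|\ge3d/4$, it follows that $z_n\ge\sqrt{9/10}-\sqrt{2/15}>1/2$. The matching edges alone then give $\lambda\ge3\eta/8$. With $z_{-1}:=z_0$, the eigenvalue equation reads
\[
4(z_i-z_{i+1})=\lambda z_i+(z_{i-1}-z_i),\qquad0\le i<n .
\]
By induction $z_{i+1}\le(1-\lambda/4)z_i$, so $\|z\|_\infty\ge\frac12e^{3\eta n/32}$. For fixed $\eta$ and large $n$, the ER bound of Theorem~\ref{thm:fkm} therefore exceeds the trivial bound $\sqrt{2d}$. In contrast, \eqref{eq:two} bounds the error by $4\sqrt{\eta d}$.

\section{Discussion and future work}

In terms of the weighted Frobenius noise and the spectral gap, relaxing the LSP to an eigenvector problem costs nothing in the worst case. At small relative noise, the relaxation is asymptotically the best possible estimator. The reason is that no choice of measurements can make two eigenvalues of $\hat L$ small compared with $\tau_G$.

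Some constants remain open. For the rounded SDP, we have only shown that the optimal constant lies between $2$ and $3/\sqrt2$. We do not claim that the constant in Theorem~\ref{thm:group} or the exponent $2/3$ in \eqref{eq:one} is optimal. It would also be interesting to know whether the LSP itself attains the minimax constant $1$ as $\rho\to0$.

\end{document}
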